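\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lab}{\mathbb{L}}
\newcommand{\Unl}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of asymptotic linearity for\\
semi-supervised fairness auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness audits of machine learning models must often make do with few
labels. The Infairness estimator of Gao and Gronsbell imputes the missing
outcomes from a working regression model. Their main theorem states that it
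is asymptotically linear and normal for seven fairness criteria, even when
the working model is wrong. We give a short, self-contained proof of the
full theorem under a subset of its hypotheses. One application of the mean
value theorem, on a shrinking ball, both locates the fitted coefficients and
transfers the estimating equation from the labeled sample to the unlabeled
one. One ratio identity then covers all seven criteria. The proof needs no
preliminary consistency theorem, empirical process theory, convexity lemma,
or matrix inversion.
\end{abstract}

\noindent\textbf{Keywords:} Estimating equations; Group fairness; Influence
function; Semi-supervised inference

\section{Introduction}\label{s:intro}

Machine learning (ML) models now inform many clinical decisions, and a model
that performs well overall can still serve some groups of patients poorly
\citep{obermeyer}. A group fairness audit measures such differences. Because
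outcome labels usually require expert review, the auditor often has a few
labeled records and many unlabeled ones. This is the semi-supervised (SS)
setting.

\citet{gao} proposed an SS estimator for such audits, called Infairness.
Within each group, it fits a regression to the labeled records and averages
the resulting imputations over the unlabeled records. Their Theorem~1 gives
its influence function and so justifies its confidence intervals. Their
proof has five stages:
\begin{enumerate}
\item[(i)] consistency of the regression coefficients, from a
Glivenko--Cantelli theorem, a general theorem on Z-estimators
\citep[Theorems 19.4 and 5.9]{vdv}, and a uniqueness argument of
\citet{tian};
\item[(ii)] an asymptotic expansion of the coefficients, involving an
inverse Hessian;
\item[(iii)] a second expansion, for the imputed averages;
\item[(iv)] a weighted projection argument that removes the inverse Hessian
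again;
\item[(v)] a delta method calculation for each metric, written out for the
true positive rate.
\end{enumerate}

We replace stages (i)--(iv) by one elementary estimate: a small change in
the coefficients moves the labeled and unlabeled averages by the same
amount, to first order. Since the link is monotone, this estimate forces the
fitted coefficients to lie close to their target. The estimating equation
says exactly how far the labeled averages have moved, so the same estimate
then says how far the unlabeled averages have moved. Stage (v) becomes a
single algebraic identity. Beyond the usual rules for $o_p$ and $O_p$, the
only results from probability that we use are Chebyshev's inequality and the
univariate central limit theorem (CLT).

Section~\ref{s:rw} describes earlier work and what we take from it.
Sections~\ref{s:pre} and~\ref{s:methods} define the target and the
estimator, Section~\ref{s:asymp} states the results, and
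Section~\ref{s:diss} discusses extensions. The complete proof of the theorem
is in Supplementary Sections~\ref{supp:imp} and~\ref{supp:delta}.

\section{Related literature}\label{s:rw}

The individual devices in our proof are known. Our contribution is to
arrange them so that one estimate does all of the analytic work.

\subsection{Semi-supervised evaluation and group fairness}

\citet{gronsbell} estimated the Brier score and misclassification rate by
penalized basis regression, using the fact that these losses are affine in a
binary outcome. We use the same fact for the numerator and denominator of
every metric. \citet{gao} developed the imputation approach for fairness
audits, and theirs is the only proof of their theorem that we know of. Other
proofs can be assembled from the two lines of work below, so we compare with
those as well.

\subsection{Imputation and augmented estimators}

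It is well known that score equations turn an imputation estimator into an
augmented, or difference, estimator. The idea appears in survey sampling
\citep{firth}, in randomized trials \citep{rosenblum,guo}, and in
prediction-powered inference \citep{vdl}. It is the last step of our
Lemma~\ref{lem:imp}. By itself it leaves two tasks: showing that the fitted
model converges, and bounding an empirical process evaluated at that model.
Theorem~3 of \citet{guo}, for example, has a stability hypothesis for the
first task and an entropy hypothesis for the second, each to be verified
separately. Here both tasks are settled by inequality~\eqref{eq:lin}.

\subsection{Convex and monotone estimating equations}

Localizing an estimator by concavity is classical for generalized linear
models \citep{fahrmeir}. \citet{hjort} obtain consistency and asymptotic
normality together, from a lemma on uniform convergence of random convex
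functions and a lemma on nearness of minimizers. That method could replace
stages (i) and (ii), but it relies on those two lemmas and leaves the
imputed averages to be treated afterwards. We use a lighter device, which is
to shorten the estimation error to a prescribed length and then show that no
shortening took place. It is used for convex losses by \citet{vdg} and, in a
gradient form like ours, by \citet{fan}.

\section{Preliminaries}\label{s:pre}

\subsection{Problem set-up}\label{s:set-up}

The setting is that of \citet{gao}. Let $Y\in\{0,1\}$ be the outcome,
$A\in\{0,1\}$ the protected attribute, and $W$ a vector of auxiliary
covariates. An ML model produces a score $S$ and a classification
$D=I(S\ge c)$ for a fixed threshold $c$. The model is trained on independent
data, on which we condition throughout.

The vectors $(Y_i,S_i,W_i,A_i)$, $1\le i\le n+N$, are independent and
identically distributed (i.i.d.), and $Y_i$ is observed only for $i\le n$.
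Limits are taken as $n\to\infty$ with $n/N\to0$. Group $a$ has probability
$\rho_a=P(A=a)\in(0,1)$ and contains $n_a$ labeled and $N_a$ unlabeled
observations. We write $\E_aZ=\mu_a^Z=\E(Z\mid A=a)$.

\subsection{Parameter of interest}

The target is the disparity $\Delta_\M=\M_0-\M_1$, where $\M_a$ is one of
the seven metrics in Table~\ref{tab:metrics}. As the last two columns show,
each has the form
\begin{equation}\label{eq:ratio}
\M_a=\frac{\E_a\,p(Y)}{\E_a\,q(Y)},
\end{equation}
where $p(y)$ and $q(y)$ are affine in $y$ and their slopes are linear
combinations of $1$, $S$ and $D$. Their dependence on $S$ is suppressed in
the notation.

\begin{table}[ht]
\centering
\caption{\textbf{The metrics as ratios.} TPR and FPR: true and false
positive rates. PPV and NPV: positive and negative predictive values.
F1: F$_1$-score. ACC: accuracy. BS: Brier score.}
\label{tab:metrics}
\medskip
\begin{tabular}{llll}
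\toprule
Metric & $\M_a$ & $p(y)$ & $q(y)$\\
\midrule
TPR & $\mu_a^{DY}/\mu_a^Y$ & $Dy$ & $y$\\
FPR & $(\mu_a^D-\mu_a^{DY})/(1-\mu_a^Y)$ & $D(1-y)$ & $1-y$\\
PPV & $\mu_a^{DY}/\mu_a^D$ & $Dy$ & $D$\\
NPV & $(1-\mu_a^D-\mu_a^Y+\mu_a^{DY})/(1-\mu_a^D)$ & $(1-D)(1-y)$ & $1-D$\\
F1  & $2\mu_a^{DY}/(\mu_a^D+\mu_a^Y)$ & $2Dy$ & $D+y$\\
ACC & $1-\mu_a^Y-\mu_a^D+2\mu_a^{DY}$ & $1-D+(2D-1)y$ & $1$\\
BS  & $\mu_a^{S^2}-2\mu_a^{SY}+\mu_a^Y$ & $S^2+(1-2S)y$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Methods}\label{s:methods}

\subsection{The supervised estimator}

For a function $f$ of one observation, define the labeled and unlabeled
averages
\[
\Lab_af=\frac1{n\rho_a}\sum_{i=1}^{n}f_i\,I(A_i=a),
\qquad
\Unl_af=\frac1{N\rho_a}\sum_{i=n+1}^{n+N}f_i\,I(A_i=a).
\]
The nonrandom normalization makes both unbiased for $\E_af$ when $f$ is
fixed, and it cancels from every ratio. In particular, the supervised
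estimator of $\M_a$, which uses only the labeled data, is
$\Lab_a\,p(Y)/\Lab_a\,q(Y)$.

\subsection{The Infairness estimator}

Let $B_a=B_a(S,W)$ be a vector of basis functions and let
$g:\mathbb R\to[0,1]$ be a monotone link. Given a penalty
$0\le\lambda_{n_a}=o(n_a^{-1/2})$, let $\hat\theta_a$ be any solution of
\begin{equation}\label{eq:theta}
n_a^{-1}\sum_{i=1}^nB_{a,i}\{Y_i-g(\theta\T B_{a,i})\}I(A_i=a)
-\lambda_{n_a}\theta=0 .
\end{equation}
Its population counterpart $\bar\theta_a$ is defined by
\begin{equation}\label{eq:pop}
\E_a\bigl[B_a\{Y-g(\bar\theta_a\T B_a)\}\bigr]=0 .
\end{equation}
Put $\hat m_a=g(\hat\theta_a\T B_a)$ and $\bar m_a=g(\bar\theta_a\T B_a)$.
We do not assume that $\bar m_a$ equals $\E(Y\mid S,W,A=a)$.

Infairness estimates each moment in Table~\ref{tab:metrics} by its mean over
the $N_a$ unlabeled members of the group, with $\hat m_a$ in place of $Y$.
Equivalently,
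\begin{equation}\label{eq:est}
\widehat\M_a=\frac{\Unl_a\,p(\hat m_a)}{\Unl_a\,q(\hat m_a)},
\qquad
\widehat\Delta_\M=\widehat\M_0-\widehat\M_1 .
\end{equation}
The proof shows that \eqref{eq:theta} has a solution, and that these
denominators are positive, with probability tending to one. Otherwise the
estimator may be given any value.

\section{Asymptotic results}\label{s:asymp}

Define
\[
d_a=\E_a\,q(Y),\qquad h_a(y)=p(y)-\M_a\,q(y),\qquad w_a=h_a(1)-h_a(0),
\]
and let $\mathrm{IF}_a=d_a^{-1}w_a(Y-\bar m_a)$. Table~\ref{tab:if} lists
$d_a$ and $w_a$. The resulting functions $\mathrm{IF}_a$ are exactly the SS
influence functions in Table~3 of \citet{gao}, so the following is their
Theorem~1.

\begin{theorem}[\textbf{Influence function of $\widehat\Delta_\M$}]
\label{thm:main}
Assume the set-up of Section~\ref{s:set-up} and the conditions of
Section~\ref{supp:ass}. For every metric in Table~\ref{tab:metrics},
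$\widehat\Delta_\M$ is consistent for $\Delta_\M$ and
\[
n^{1/2}(\widehat\Delta_\M-\Delta_\M)
=n^{-1/2}\sum_{i=1}^n\sum_{a\in\{0,1\}}
(-1)^a\rho_a^{-1}\,\mathrm{IF}_{a,i}\,I(A_i=a)+o_p(1).
\]
The limiting distribution is $N(0,\sigma^2)$, where
$\sigma^2=\sum_a\rho_a^{-1}\E_a(\mathrm{IF}_a^2)$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{\textbf{Factors of the influence function
$\mathrm{IF}_a=d_a^{-1}w_a(Y-\bar m_a)$.}}
\label{tab:if}
\medskip
\begin{tabular}{lll}
\toprule
Metric & $d_a$ & $w_a$\\
\midrule
TPR & $\mu_a^Y$ & $D-\mathrm{TPR}_a$\\
FPR & $1-\mu_a^Y$ & $\mathrm{FPR}_a-D$\\
PPV & $\mu_a^D$ & $D$\\
NPV & $1-\mu_a^D$ & $D-1$\\
F1  & $\mu_a^D+\mu_a^Y$ & $2D-\mathrm{F1}_a$\\
ACC & $1$ & $2D-1$\\
BS  & $1$ & $1-2S$\\
\bottomrule
\end{tabular}
\end{table}

The same notation gives the efficiency gain for all seven metrics at once.

\begin{corollary}[\textbf{Variance comparison}]\label{cor:var}
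Suppose in addition that $\bar m_a=\E(Y\mid S,W,A=a)$ in both groups. Then
the supervised estimator of $\Delta_\M$ has asymptotic variance
$\sigma^2+\Gamma$, where
\[
\Gamma=\sum_{a\in\{0,1\}}\rho_a^{-1}d_a^{-2}\,\E_a\{h_a(\bar m_a)^2\}\ge0 .
\]
\end{corollary}

Corollary~1 of \citet{gao} asserts a strict gain whenever the working model
is correct and the regression function is not constant. That statement needs
a small qualification. With the expit link, $B_a=(1,S,D)\T$ and
$\E(Y\mid S,W,A)=g(D)$, the PPV has $h_a(\bar m_a)=D\{g(D)-g(1)\}=0$, so
$\Gamma=0$. Their main theorem is unaffected.

\section{Discussion}\label{s:diss}

The proof shows where each assumption is used, and three extensions follow.
They are verified in Section~\ref{supp:ext}.

First, the assumption $n/N\to0$ serves only to discard the sampling error of
a fixed unlabeled average. If instead $n/N\to\tau<\infty$, the limit is
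$N(0,\sigma^2+\tau\Gamma)$, whether or not the working model is correct.
Second, when $S$ and the derivative $\dot g$ are bounded, the basis needs
only a finite second moment. This covers the Gaussian auxiliary covariates
in the simulations of \citet{gao}. Third, when $\dot g>0$ everywhere, as for
the expit and probit links, the positive definiteness assumption can be
dropped for any metric with $d_0,d_1>0$. Collinear bases are then allowed.

Like the original theorem, our result concerns a fixed basis. We do not
treat bases that grow with $n$ or are selected from the data.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\section*{Supplementary Material}

\section{Asymptotic Analysis}

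\subsection{Regularity Conditions}\label{supp:ass}

For each $a\in\{0,1\}$ we assume the following.

\begin{condition}\label{c:y}
$0<\mu_a^Y<1$.
\end{condition}

\begin{condition}\label{c:basis}
The vector $B_a$ is bounded, has fixed dimension, and has $1$, $S$ and $D$
among its coordinates. The link $g$ has a continuous derivative $\dot g$.
\end{condition}

\begin{condition}\label{c:pd}
At the solution $\bar\theta_a$ of \eqref{eq:pop}, the matrix
$V_a=\E_a\{\dot g(\bar\theta_a\T B_a)B_aB_a\T\}$ is positive definite.
\end{condition}

Each is part of the condition with the same number in \citet{gao}. Their
conditions, like ours, are stated in terms of $\bar\theta_a$ and so
presuppose that it exists. Their Condition~3 leaves the conditioning on
$A=a$ implicit, and $V_a$ is the matrix that their Lemma~3 inverts. We do
not use their other requirements, namely the bound on $\mu_a^S$, a smooth
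density, a nonzero coefficient, and the absence of perfect separation.

Condition~\ref{c:pd} forces the monotone link $g$ to be nondecreasing. It
also gives $0<\mu_a^D<1$, since otherwise the coordinates $1$ and $D$ would
be linearly dependent in group $a$. Together with Condition~\ref{c:y}, this
makes every $d_a$ in Table~\ref{tab:if} positive.

\subsection{Asymptotic Properties of the Imputations}\label{supp:imp}

Fix a group $a$ and drop its subscript where no confusion can arise. Write
$|\cdot|$ for the Euclidean norm. For a fixed bounded function $f$,
Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Lab f=\E_af+O_p(n^{-1/2}),\qquad \Unl f=\E_af+O_p(N^{-1/2}).
\end{equation}
Put $\eps=Y-\bar m$, $\delta=\hat\theta-\bar\theta$ and
$m(u)=g\{(\bar\theta+u)\T B\}$, so that $\hat m=m(\delta)$. After
multiplication by $n_a/(n\rho_a)$, equation \eqref{eq:theta} reads
\begin{equation}\label{eq:score}
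\Lab[B\{m(\delta)-\bar m\}]+\lambda\delta=\xi,
\qquad\text{where}\quad \xi=\Lab(B\eps)-\lambda\bar\theta
\end{equation}
and $\lambda=n_a\lambda_{n_a}/(n\rho_a)$. Here
$0\le\lambda=o_p(n^{-1/2})$. Since $\E_a(B\eps)=0$ by \eqref{eq:pop}, we
have $\xi=O_p(n^{-1/2})$.

\begin{lemma}\label{lem:imp}
Equation \eqref{eq:theta} has a solution with probability tending to one.
For any choice of solution,
\[
\Unl\{B(\hat m-\bar m)\}=\Lab(B\eps)+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
\emph{The estimate.} The basis is bounded and $\dot g$ is uniformly
continuous on bounded intervals. By the mean value theorem, there are
constants $\omega_n\to0$ such that
\[
|m(u)-\bar m-\dot g(\bar\theta\T B)B\T u|\le\omega_n|u|
\qquad\text{whenever } |u|\le n^{-1/4}.
\]
Multiply the expression inside the absolute value by $B$, average it, and
apply \eqref{eq:cheb} to the fixed functions $\dot g(\bar\theta\T B)BB\T$
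and $|B|$. This gives a random variable $e_n=o_p(1)$, not depending on $u$,
such that
\begin{equation}\label{eq:lin}
\bigl|\mathbb Q[B\{m(u)-\bar m\}]-Vu\bigr|\le e_n|u|
\qquad\text{for }\mathbb Q\in\{\Lab,\Unl\}\text{ and }|u|\le n^{-1/4}.
\end{equation}
Let $\kappa>0$ be the least eigenvalue of $V$. From now on we work on the
event where $e_n\le\kappa/2$ and $2|\xi|/\kappa<n^{-1/4}$. Its probability
tends to one.

\emph{Every solution lies in the ball.} Let $\delta$ solve
\eqref{eq:score}. Put $u=t\delta$, where $t$ is the largest number in
$(0,1]$ with $|t\delta|\le n^{-1/4}$. Since $g$ is nondecreasing,
$(u\T B)\{m(\delta)-m(u)\}\ge0$. Also $\lambda u\T\delta\ge0$. Multiplying
\eqref{eq:score} by $u\T$ and then using \eqref{eq:lin}, we obtain
\begin{equation}\label{eq:mono}
u\T\xi\;\ge\;u\T\Lab[B\{m(u)-\bar m\}]\;\ge\;\tfrac12\kappa|u|^2 .
\end{equation}
Hence $|u|\le2|\xi|/\kappa<n^{-1/4}$. This forces $t=1$, so
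$|\delta|\le2|\xi|/\kappa=O_p(n^{-1/2})$.

\emph{Transfer to the unlabeled sample.} By \eqref{eq:lin} at $u=\delta$,
the labeled and unlabeled averages of $B(\hat m-\bar m)$ differ by at most
$2e_n|\delta|$. By \eqref{eq:score}, the labeled average equals
$\Lab(B\eps)-\lambda(\bar\theta+\delta)$. Therefore
\[
\bigl|\Unl\{B(\hat m-\bar m)\}-\Lab(B\eps)\bigr|
\le2e_n|\delta|+\lambda|\bar\theta+\delta|=o_p(n^{-1/2}).
\]

\emph{A solution exists.} Let $G$ be an antiderivative of $g$. Equation
\eqref{eq:score} says that $\nabla\Phi(\delta)=0$, where
$\Phi(u)=\Lab[G\{(\bar\theta+u)\T B\}-Yu\T B]+\lambda|\bar\theta+u|^2/2$.
Let $u$ minimize $\Phi$ on the ball $|u|\le n^{-1/4}$. Moving from $u$
towards $0$ cannot decrease $\Phi$, so $u\T\nabla\Phi(u)\le0$. This gives
\eqref{eq:mono} again. Thus $u$ is an interior point, and
$\nabla\Phi(u)=0$.
\end{proof}

\subsection{Asymptotic Properties of
\texorpdfstring{$\widehat\Delta_\M$}{the Disparity Estimator}}
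\label{supp:delta}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be either $q$ or $h$. Then $f(y)$ is affine in $y$, and by
Condition~\ref{c:basis} its slope is $b\T B$ for a constant vector $b$.
Hence $\E_af(\bar m)=\E_af(Y)$ by \eqref{eq:pop}. Using \eqref{eq:cheb},
$n/N\to0$ and Lemma~\ref{lem:imp}, we find
\begin{equation}\label{eq:affine}
\Unl f(\hat m)=\Unl f(\bar m)+b\T\Unl\{B(\hat m-\bar m)\}
=\E_af(Y)+\Lab(b\T B\eps)+o_p(n^{-1/2}).
\end{equation}
For $f=q$ the right side is $d_a+o_p(1)$. For $f=h$ the slope is $w$, and
$\E_ah(Y)=0$ by \eqref{eq:ratio}. Subtracting $\M_a$ from \eqref{eq:est}, as
is customary for ratio estimators \citep{cochran}, therefore gives
\[
\widehat\M_a-\M_a=\frac{\Unl h(\hat m)}{\Unl q(\hat m)}
=\frac{\Lab(w\eps)+o_p(n^{-1/2})}{d_a+o_p(1)}
=\Lab_a(\mathrm{IF}_a)+o_p(n^{-1/2}),
\]
where the last step uses $\Lab(w\eps)=O_p(n^{-1/2})$. The difference of
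these expansions for $a=0$ and $a=1$ is the expansion in the theorem.

Its summands $\sum_a(-1)^a\rho_a^{-1}\mathrm{IF}_{a,i}I(A_i=a)$ are i.i.d.\
and bounded. They have mean zero by \eqref{eq:pop}, and variance $\sigma^2$
because the two groups are disjoint. The CLT gives the normal limit, which
implies consistency.
\end{proof}

\subsection{Asymptotic Variance Analysis}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
By \eqref{eq:cheb}, the error of the supervised estimator in group $a$ is
$\Lab h(Y)/\Lab q(Y)=d_a^{-1}\Lab h(Y)+o_p(n^{-1/2})$. As above, the
supervised disparity therefore has asymptotic variance
$\sum_a\rho_a^{-1}d_a^{-2}\E_a\{h_a(Y)^2\}$. Now $h(Y)=w\eps+h(\bar m)$.
Under a correct working model $\E_a(\eps\mid S,W)=0$, so these two terms are
orthogonal. They contribute $\sigma^2$ and $\Gamma$, respectively.
\end{proof}

\subsection{Extensions}\label{supp:ext}

\paragraph{Comparable sample sizes.}
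Lemma~\ref{lem:imp} uses only $N\to\infty$. If $n/N\to\tau<\infty$, retain
the term $\Unl h(\bar m)$ in \eqref{eq:affine}. The expansion of
$\widehat\Delta_\M$ then gains
$\sum_a(-1)^ad_a^{-1}\Unl_ah_a(\bar m_a)$. This is an average of $N$ bounded
i.i.d.\ variables with mean zero and variance $\Gamma$, independent of the
labeled sample. It adds $\tau\Gamma$ to the limiting variance.

\paragraph{Unbounded bases.}
Suppose that $S$ and $\dot g$ are bounded and $\E_a|B|^2<\infty$. In the
proof of \eqref{eq:lin}, replace the constant $\omega_n$ by
\[
\omega_n(B)=|B|\max_{|s|\le n^{-1/4}|B|}
|\dot g(\bar\theta\T B+s)-\dot g(\bar\theta\T B)| .
\]
Dominated convergence gives $\E_a\{|B|\omega_n(B)\}\to0$, so both sample
averages of $|B|\omega_n(B)$ are $o_p(1)$. Both averages of
$\dot g(\bar\theta\T B)BB\T$ tend to $V$ by the law of large numbers. Thus
\eqref{eq:lin} holds. Every other use of \eqref{eq:cheb} involves a
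square-integrable function, so the rest of the proof is unchanged.

\paragraph{Collinear bases.}
Suppose that $\dot g>0$, and let $H$ be the linear span of the support of
$B$ in group $a$. Projecting $\hat\theta$ and $\bar\theta$ orthogonally onto
$H$ preserves \eqref{eq:theta}, \eqref{eq:pop} and, almost surely, the
imputations in that group. The matrix $V$ is positive definite on $H$, so
the proof applies within $H$.

\end{document}
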